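# Tuning Exploration in a Vanishing Fraction of One Run

Claude

*Autonomous unpublished manuscript*

## Abstract

R-MAX, V-MAX and their increasingly cautious variants explore well once their parameters suit the task, but finding such parameters normally takes many complete runs. We prove that it need not take even one. Consider episodic tasks with a fixed horizon, action set and reward set, and any number of states. Call a strategy *local* if, after a short random warm-up, it acts on a bounded number of stored samples per state-action pair and ignores the names of the states. We show that $O(T/\log T)$ random episodes suffice to forecast the first $T$ episodes of all local strategies simultaneously. Consequently, a single strategy asymptotically matches, on every task and with the same budget, the best local strategy chosen with full knowledge of that task. The order $T/\log T$ is optimal, even for choosing between two thresholds of R-MAX.

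## 1 Introduction

A model-based Reinforcement Learning (RL) agent must decide how much evidence to collect before trusting its model. R-MAX [Brafman and Tennenholtz, 2002] and V-MAX [Rao and Whiteson, 2012] settle this with a threshold $m$ on the number of samples per state-action pair. The thresholds required by PAC-MDP theory [Strehl *et al.*, 2009] are enormous, while those that work best in experiments are small and depend on the task. Zhang *et al.* [2015] therefore let the threshold grow during learning, which gives Increasingly Cautious R-MAX (ICR) and Increasingly Cautious V-MAX (ICV).

Their aim was to obtain the performance of hand-tuning automatically, and this aim remains unmet. Their improved bound assumes a signal from the environment. Its success probabilities are measured with 40 complete runs per threshold, and the growth rate of the threshold is itself tuned. Zhang *et al.* [2016] study such success probabilities further. The hidden cost of tuning is now recognized throughout RL [Mania *et al.*, 2018; Eimer *et al.*, 2023].

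Existing general methods cost at least a complete run. Online model selection pays a factor polynomial in the number of candidates [Agarwal *et al.*, 2017]. Replay evaluates any number of strategies on one data set [Li *et al.*, 2011; Mandel *et al.*, 2016], but it needs more episodes than the run it reproduces. Tuning in a fitted model [Wang *et al.*, 2022] depends on that model being accurate. When the number of states is comparable to the budget, a much shorter run can miss almost every state and see most of the others only once.

In this paper, we show that such a short run is nevertheless enough. For a budget of $T$ episodes, we prove the following.

- A pilot of $O(T/\log T)$ random episodes forecasts the learning curves and success probabilities of all local strategies, uniformly over all tasks (Theorem 3.7). These strategies include R-MAX, V-MAX, ICR and ICV with any bounded threshold schedule, preceded by a warm-up of an arbitrarily small fixed fraction of the budget.
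- One strategy, with tuning charged to its own budget, is asymptotically as good on every task as the best local strategy for that task (Corollary 3.8).
- If no state is visited frequently, the warm-up is unnecessary and $O(T^{1-c})$ episodes suffice (Theorem 3.9).
- In general, $\Omega(T/\log T)$ episodes are necessary (Theorem 4.1). Without locality, choosing among $K$ strategies can take $\Omega(KT)$ episodes (Proposition 4.2).

The closest results concern independent samples. Unseen species can be predicted a logarithmic factor beyond the sample size [Good and Toulmin, 1956; Orlitsky *et al.*, 2016]. Distributions can be learned almost as well as by a method tailored to the instance [Valiant and Valiant, 2016], in the spirit of Robbins [1951]. In linear models, the best attainable performance can be estimated before a good predictor or policy can be learned [Kong and Valiant, 2018; Kong *et al.*, 2020]. The new difficulty here is adaptivity: each sample changes which samples are collected later. To our knowledge, no earlier result forecasts such learners from $o(T)$ episodes.

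## 2 Background

Fix a finite action set $A$, a horizon $H$ and a finite reward set $\mathcal R\subset[0,1]$. A *task* $M$ has a finite state set of arbitrary size and generates episodes
$$e=(s_1,a_1,r_1,\dots,s_H,a_H,r_H),$$
with a reset after each one. The *return* is $\rho(e)=\frac1H\sum_h r_h$. Finite-horizon Markov Decision Processes (MDPs) are the main example. Our upper bounds also allow the dynamics to depend on the whole current episode, so they cover partial observability. A *random episode* is one played with uniformly random actions.

The agent's *memory* holds, for each pair $(s,a)$, the list of its first $m$ samples $(r,s')$. It is updated after every step, and the successor at step $H$ is a terminal symbol. The *view* of $s$ consists of the lists of all states within $H-1$ stored transitions of $s$, with $s$ distinguished and up to renaming of states. A *rule* is an arbitrary map from the step $h$ and the view of the current state to a distribution on $A$.

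**Definition 2.1.** A *local strategy* $\sigma\in\Sigma(m,\alpha,T)$ assigns a rule to each of the episodes $1,\dots,T$. The first $\lceil\alpha T\rceil$ episodes, called the *warm-up*, are random. The rule changes at most $2m$ times.

Value Iteration over the remaining horizon reads only the view. Hence the episodic versions of R-MAX, V-MAX, ICR and ICV are local once a warm-up is prepended, provided $m_{\max}\le m$ and ties are broken without using state names. This holds for every nondecreasing threshold schedule. Planning on the stored samples with any count-based bonus is also local. The last rule may switch optimism off, so that episode $T$ tests the discovered policy.

Let $V_t$ be the expected return of episode $t$ given the earlier episodes. For a 1-Lipschitz function $\varphi:[0,1]\to[0,1]$, define
$$J_M(\sigma,t,\varphi)=\mathbb E\,\varphi(V_t).$$
We omit $\varphi$ when it is the identity, which gives the learning curve. For $\varphi(x)=\min\{w,(x-v)_+\}$, the ratio $J_M/w$ lies between the success probabilities $\Pr(V_t\ge v+w)$ and $\Pr(V_t\ge v)$.

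We write $\sigma^{[n_0]}$ for the strategy that plays $n_0$ random episodes without storing them and then follows the rules of $\sigma$ from episode $n_0+1$ onward.

Constants, including the meaning of "large $T$", may depend on $A,H,\mathcal R,m,\alpha$ and the accuracy $\varepsilon$. They never depend on $M$ or $\sigma$. We assume $0<\alpha<1$ unless stated otherwise. The norm $\|\cdot\|$ of a signed measure is its total absolute mass.

We use three facts about a Poisson process $\Pi$ with intensity $\mu$ [Last and Penrose, 2017]. They are the Mecke formula and the Laplace functional, for $F,f\ge0$, and the Poincaré inequality, for bounded $Z$:
$$\mathbb E\!\!\sum_{\text{distinct }c_1,\dots,c_j\in\Pi}\!\!F(c_1,\dots,c_j,\Pi)=\int \mathbb E F(c_1,\dots,c_j,\Pi\cup\{c_1,\dots,c_j\})\,d\mu^j,\tag{1}$$
$$\mathbb E\exp\Big(-\sum_{c\in\Pi}f(c)\Big)=\exp\Big(-\int(1-e^{-f})\,d\mu\Big),\tag{2}$$
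$$\operatorname{Var}Z(\Pi)\le\int\mathbb E\big(Z(\Pi\cup\{c\})-Z(\Pi)\big)^2d\mu(c).\tag{3}$$

## 3 Forecasting Exploration

We forecast a strategy without learning the task. First, we show that one episode depends on only boundedly many others, even though the agent replans at every step. These episodes can be generated by boundedly many queries of the form "when is this state next visited, and by which episode?" Second, we answer such queries from a short pilot, using signed weights to extrapolate beyond its end.

### 3.1 Reducing a Run to a Few Queries

Let $p$ be the law of a random episode and $q(s)$ the probability that it visits $s$. Let $p(\cdot\mid s)$ be its law conditioned on visiting $s$. Put
$$N=2|A|^HT,\qquad \lambda(s)=Nq(s),\qquad \beta=\alpha/4.$$

We represent a run by replay. Let $\Pi$ be a Poisson process of *candidates* $(u,e,\omega)$. The times $u>0$ arrive at rate $N$, the episode $e$ has law $p$, and $\omega$ is uniform on $[0,1]$.

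Process the candidates in time order. Let $\pi(e)$ be the product of the probabilities that the current rule gives to the actions of $e$, with the memory updated provisionally along $e$. If $\omega\le\pi(e)$, accept $e$ as the agent's next episode. The agent would generate $e$ with probability $|A|^Hp(e)\pi(e)$. Thus the accepted episodes have the law of a true run, and their times form a Poisson process of rate $2T$. We keep the last rule after episode $T$.

A candidate *qualifies* for $(s,a)$ if $\omega\le|A|^{-H}$ and it visits $s$, taking $a$ at the first visit. Such candidates arrive at rate $|A|^{-H-1}\lambda(s)$, and during the warm-up all of them are accepted. Let $\kappa(s)$ be the first time by which $m$ candidates have qualified for $(s,a)$ for every $a$.

A candidate with time $u\le1$ that visits $s$ is *relevant* to $s$ if $\kappa(s)\ge\min(u,\beta)$. If the warm-up lasts beyond time $\beta$, then up to time 1 only relevant candidates can contribute to the lists of $s$.

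**Definition 3.1.** A *root* $c_0$ is a random episode independent of $\Pi$. A *walk* from it is a sequence $(s_1,c_1),\dots,(s_\ell,c_\ell)$, with some indices *marked*, such that:

1. $c_{i-1}$ visits $s_i$, and $c_i$ is relevant to $s_i$;
2. the times at the marked indices exceed $\beta$ and strictly decrease;
3. for every $i$, the number $d_i$ of consecutive unmarked indices immediately before $i$ is at most $H-1$.

The *cone* of the root is the set of candidates that end a walk.

An unmarked step follows a stored sample, and a marked step asks why an earlier candidate was accepted. The cone does not depend on the strategy. To bound it, we use the fact that long decreasing chains of random times are rare, as Nguyen and Onak [2008] do for bounded-degree graphs. Here the degrees are unbounded and dependent.

**Lemma 3.2.** *There is a constant $C_1$ such that the expected size of a cone is at most $C_1$. For every measurable $I\subset(\beta,1]$, the expected number of its candidates with time in $I$ is at most $C_1|I|$.*

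*Proof.* If $(s_i,d_i)=(s_j,d_j)$ with $i<j$, deleting steps $i,\dots,j-1$ leaves a walk with the same endpoint. It therefore suffices to count walks in which each state occurs at most $H$ times among the $s_i$.

Encode step $i$ by its mark, the first position of $s_i$ in $c_{i-1}$, and a rank $o_i$. Set $o_i=0$ if $c_i$ is *new*, that is, different from $c_1,\dots,c_{i-1}$. Otherwise, $o_i$ is its rank, in order of first appearance, among the distinct earlier candidates that visit $s_i$. Each candidate visits at most $H$ states, each occurring at most $H$ times, so $\sum_i o_i\le H^2\ell$. Hence there are at most $(2H\cdot2^{H^2+1})^\ell$ codes of length $\ell$.

Fix a code. The root and the episodes of the new candidates then determine all the $s_i$ and all repetitions. Apply (1) to the new candidates, and let $u_i$ be their times. Adding candidates can only decrease $\kappa$. So the probability that all of them are relevant is at most the probability, for $\Pi$ alone, that $\kappa(s_i)\ge v_i:=\min(u_i,\beta)$ for every new $i$.

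That event requires actions $a_i$ such that $X_i<m$, where $X_i$ counts the candidates qualifying for $(s_i,a_i)$ before $v_i$. One candidate contributes to $f\le H^2$ of the $X_i$, and $1-e^{-f}\ge f/(2H^2)$ for such integers $f$. Using $\mathbb 1\{X_i<m\}\le e^{m-X_i}$ and (2), and summing over the actions, the probability is at most
$$\prod_{i\text{ new}}|A|e^m e^{-\theta\lambda(s_i)v_i},\qquad \theta=\frac{|A|^{-H-1}}{2H^2}.$$
Each new candidate thus contributes the factor
$$p(e_i\mid s_i)\cdot|A|e^m\lambda(s_i)e^{-\theta\lambda(s_i)\min(u_i,\beta)}\,du_i.\tag{4}$$
Let $C_0=2|A|e^m/(\theta\beta)$. The time density in (4) has integral at most $C_0$ over $(0,1]$, and is at most $C_0$ on $(\beta,1]$.

By conditions 2 and 3, at least $j_\ell=\max\{0,\lfloor(\ell-1)/H\rfloor-1\}$ distinct marked candidates differ from $c_\ell$. Their times lie in $(\beta,1]$, in an order fixed by the code and the episodes. Integrating over the times therefore gives at most $C_0^\ell/j_\ell!$. Requiring the time of $c_\ell$ to lie in $I$ multiplies this bound by $|I|$. The factors $p(e_i\mid s_i)$ then sum successively to at most one. Both claims follow with
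$$C_1=\sum_{\ell\ge1}\frac{(2H\cdot2^{H^2+1}C_0)^\ell}{j_\ell!}<\infty.\qquad\square$$

**Definition 3.3.** A *query* at $s$ draws a *gap* from the exponential distribution with rate $\lambda(s)$. If the gap is at most 1, the query returns it together with an independent episode from $p(\cdot\mid s)$. Otherwise it returns the gap $\infty$ and no episode.

A *$(b,k)$-plan* $P$ draws independent roots $e_1,\dots,e_b$ and makes at most $k$ queries, numbered from $b+1$. Query $j$ is made at the state in position $h_j$ of $e_{i_j}$, where $h_j$ and $i_j<j$ are fixed by $P$. The episode it returns is called $e_j$. The plan aborts if it refers to an episode that was not returned.

The *transcript* consists of the gaps and the *shape*, which is the list of episodes with states renamed in order of first appearance. Its sub-probability law is denoted by $Q_P$.

The numbers of plans and shapes are bounded independently of $M$ and $T$.

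**Lemma 3.4.** *For every $\varepsilon>0$ there are $b,k$ such that the following holds for large $T$. For each $(\sigma,t,\varphi)$ there are $[0,1]$-valued functions $G_P$, indexed by the $(b,k)$-plans and not depending on $M$, such that for all $M$ and all $0\le n_0\le T/\sqrt{\ln T}$,*
$$\Big|J_M(\sigma^{[n_0]},t,\varphi)-\sum_P\int G_P\,dQ_P\Big|\le\varepsilon.$$

*Proof.* Draw $b$ roots. Give a root $e$ the score $|A|^H\pi(e)\rho(e)$, computed with the rule and initial memory of episode $t$. Given $\Pi$, the scores are independent, have mean $V_t$ and lie in $[0,|A|^H]$. Let $X=\varphi(\min\{1,\text{average score}\})$. Then $\mathbb EX$ differs from $J_M(\sigma^{[n_0]},t,\varphi)$ by at most $|A|^H/\sqrt b$. Choose $b$ to make this at most $\varepsilon/3$.

If $t$ is in the warm-up, then $X$ depends only on the returns of the roots, and we are done. Assume that $t$ is later.

*The cones determine $X$.* The *index* of a candidate is $n_0+1$ plus the number accepted before it. Label the candidate "ignored" if its index is at least $t$. Otherwise label it with the rule for that index. Consider any labelling that gives the uniform rule to all candidates up to time $\beta$ and ignores all those after time 1. We claim that $X$ is determined by the roots, their cones and the labels within the cones, up to renaming of states.

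Take a root, or a candidate that ends a walk at a marked index. Its value of $\pi$ depends on its own episode and on the current lists of states within $H-1$ stored transitions of its states. Those states are reached by at most $H-1$ unmarked steps. Their lists are determined by which earlier relevant candidates were accepted, and all of these candidates are in the cone. For those with time at most $\beta$, acceptance depends only on $\omega$. Each of the others can be marked, and so ends a walk at a marked index with an earlier time. The claim follows by induction on time.

*Indices can be replaced by a clock.* Let $X'$ be obtained by giving a candidate at time $u$ the index $\lceil2Tu\rceil$. By Kolmogorov's inequality, with probability $1-O(T^{-1/3})$ the two indices differ by at most $n_0+T^{2/3}+2=o(T)$ for all $u\le1$.

On this event both labellings satisfy the conditions of the claim. They can differ only when $\lceil2Tu\rceil$ is within $o(T)$ of $t$ or of a rule change. There are at most $2m+1$ such episode numbers, all between $\alpha T$ and $T$. The affected times therefore lie in a fixed set $I\subset(\beta,1]$ with $|I|=o(1)$. By Lemma 3.2, the cones avoid $I$ with probability $1-o(1)$. Hence $|\mathbb EX-\mathbb EX'|\le\varepsilon/3$ for large $T$.

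*The cones can be generated by queries.* Let $z(s)=\kappa(s)$ if $\kappa(s)<\beta$, and $z(s)=1$ otherwise. To *explore* $s$ is to reveal $\Pi$ on the region of candidates that visit $s$ by time $z(s)$. Repeatedly explore the first unexplored state, in order of appearance, that can be the next state of a walk. The revealed candidates are exactly the union of the cones.

Each exploration scans forward to a stopping time. So, given what has been revealed, $\Pi$ is still Poisson with its original intensity outside the explored region. We can therefore explore $s$ as follows. Use successive queries at $s$, with fresh variables $\omega$, to generate an auxiliary Poisson process of candidates visiting $s$. Discard its points in the region already explored, and merge the rest with the revealed candidates that visit $s$. Stop at time $z(s)$, discarding any arrival beyond it. This procedure does not use state names.

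Given the past, exploring $s$ takes at most $1+\mathbb E[\lambda(s)z(s)]$ queries in expectation, by optional stopping. A candidate visits at most $H$ states. Hence the sum of $\lambda(s)z(s)$ over explored states is at most $H$ times the intensity of the explored region. By optional stopping again, the expectation of that intensity equals the expected number of revealed candidates, which is at most $bC_1$. The expected number of explored states is at most $Hb(1+C_1)$. So the expected number of queries is at most $Hb(1+2C_1)$.

Put $k=\lceil3Hb(1+2C_1)/\varepsilon\rceil$. Let the procedure output $X'$ if it finishes within $k$ queries, and 0 otherwise. By Markov's inequality, this changes the expectation by at most $\varepsilon/3$.

Finally, feed a transcript of $P$ to the procedure as its answers. Define $G_P$ as the expectation, over the variables $\omega$, of the output times the indicator that the procedure makes exactly the queries of $P$. Here a queried state is referred to by its first appearance. The expected output is then $\sum_P\int G_P\,dQ_P$. $\square$

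### 3.2 Answering the Queries from a Short Pilot

In a Poisson batch of random episodes with mean size $\eta N$, the number that visit $s$ is Poisson with mean $\eta\lambda(s)$. Such a batch directly answers a query only when the gap is at most $\eta$. For longer gaps we use a smoothed Good–Toulmin series, following the idea of Orlitsky *et al.* [2016], with a smoothing chosen to control the error in total variation.

Let $\nu$ be the measure with density $1/u$ on $[N^{-2},1]$ and a unit atom at $\infty$. Its mass is $1+2\ln N$.

**Lemma 3.5.** *For every $\varepsilon'>0$ there is $R\ge1$ with the following property. For every $\eta\in(N^{-2},1)$ there is a function $\Gamma(u\mid y)$, $y=0,1,\dots$, with $\Gamma(u\mid0)=0$ for finite $u$, such that:*

*(a) if $0\le\lambda\le N$ and $Y\sim\mathrm{Poisson}(\eta\lambda)$, then $\mathbb E\,\Gamma(u\mid Y)\,\nu(du)$ is within $\varepsilon'+1/N$ in norm of the law of the gap returned by a query of rate $\lambda$;*

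*(b) with $W=(4/\eta)e^{3R^2/\eta}$, we have $|\Gamma(u\mid y)|\le W$ and $|\Gamma(u\mid y+1)-\Gamma(u\mid y)|\le W/(y+1)$.*

*Proof.* For a standard normal $\xi$ and $x\ge0$, we have $e^{-x}=\mathbb E\cos(\sqrt{2x}\,\xi)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define
$$g(x)=\mathbb E\big[\chi(\xi/R)\cos(\sqrt{2x}\,\xi)\big]=\sum_{y\ge0}w_y\frac{(-x)^y}{y!}.$$
Expanding the cosine gives $0\le w_y\le(2R^2)^yy!/(2y)!\le R^{2y}/y!$.

Let $\psi_R$ be the normal density multiplied by $1-\chi(\cdot/R)$. Then $|g(x)-e^{-x}|\le\|\psi_R\|_1$. Four integrations by parts also give $|g(x)-e^{-x}|\le\|\psi_R^{(4)}\|_1/(2x)^2$. Both norms tend to zero as $R\to\infty$, so we can choose $R$ with
$$\sup_{x\ge0}|g(x)-e^{-x}|+\int_0^\infty|g(x)-e^{-x}|\,dx\le\varepsilon'.\tag{5}$$
For finite $u$ and $y\ge1$, set
$$\Gamma(u\mid y)=\frac{uy}{\eta}\Big(1-\frac u\eta\Big)^{y-1}\times\begin{cases}1&u\le\eta,\\ w_{y-1}&u>\eta.\end{cases}\tag{6}$$
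Also set $\Gamma(\infty\mid y)=w_y(1-1/\eta)^y$ for $y\ge0$.

Summing the Poisson series shows that $\mathbb E\,\Gamma(u\mid Y)/u$ equals $\lambda e^{-\lambda u}$ for $u\le\eta$, and $\lambda e^{-\eta\lambda}g(\lambda(u-\eta))$ for $\eta<u\le1$. Similarly, $\mathbb E\,\Gamma(\infty\mid Y)=e^{-\eta\lambda}g(\lambda(1-\eta))$. Replacing $g(x)$ by $e^{-x}$ gives the true law, apart from mass at most $\lambda N^{-2}\le1/N$ below $N^{-2}$. The substitution $x=\lambda(u-\eta)$ and (5) prove (a).

For (b), first let $x=u/\eta\le1$. Then $\Gamma=yx(1-x)^{y-1}$ is a binomial probability, so it is at most 1. For $y\ge1$, its increment is $x(1-x)^{y-1}(1-(y+1)x)$. Since also $\binom{y+1}2x^2(1-x)^{y-1}\le1$, the increment has absolute value at most $2/y\le4/(y+1)$. For $y=0$ it is at most 1.

For $u>\eta$, including $u=\infty$, use the bound on $w_y$ together with $y(y+1)\le2\cdot3^{y-1}$ and $y+1\le2^y$. This gives $(y+1)|\Gamma(u\mid y)|\le W/2$, which implies both inequalities. $\square$

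The weights are exponentially large in $1/\eta$. The next lemma shows that averaging over the pilot overcomes them when $\eta$ is of order $1/\log N$.

**Lemma 3.6.** *For all $b,k,\varepsilon$ there is $C$ such that, for large $T$ and every $M$, at most $CT/\ln T$ random episodes suffice to compute signed measures $\hat Q_P$ satisfying $\sum_P\|\hat Q_P-Q_P\|\le\varepsilon$ with probability at least $1-T^{-1/3}$.*

*Proof.* Take $R$ from Lemma 3.5, with a constant $\varepsilon'$ to be chosen. Put
$$n=\lceil24kR^2N/\ln N\rceil,\qquad\eta=n/N.$$
Use one independent batch of episodes for each root and each query. Root batches have size $n$, and query batches have size $\mathrm{Poisson}(n)$. A pilot of $(b+2k)n$ episodes supplies them except with exponentially small probability. Let $Y_j(s)$ be the number of episodes in batch $j$ that visit $s$.

Define $\hat Q_P$ by executing $P$ with the following signed kernels. Root $j$ is uniform in batch $j$. Query $j$ at $s$ gives the gap $u$ the weight $\Gamma(u\mid Y_j(s))\,\nu(du)$. If $u$ is finite, it returns a uniform episode among those in batch $j$ that visit $s$.

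*Bias.* Given $Y_j(s)$, the episodes visiting $s$ are independent with law $p(\cdot\mid s)$. So each mean kernel is within $\varepsilon'+1/N$ of the true query. The batches are independent, so $\mathbb E\hat Q_P$ is the composition of the mean kernels, and
$$\|\mathbb E\hat Q_P-Q_P\|\le(1+\varepsilon'+1/N)^k-1.$$
Choose $\varepsilon'$ so that the sum over plans is at most $\varepsilon/2$ for large $N$.

*Variance.* Fix a plan with $\ell$ queries, a shape and the $\ell$ gaps. Let $W^\ell F$ be the density of $\hat Q_P$ at this point with respect to $\nu^\ell$. Thus $F$ is computed with the weights $\Gamma/W$, and each of its kernels has norm at most one. Let $Z_j$ be the conditional expectation of $F$ given the first $j$ batches. Then $\operatorname{Var}F$ is the sum over $j$ of the expected variance of $Z_j$ given the earlier batches.

For a root, $Z_j$ is conditionally an average of $n$ independent terms in $[-1,1]$. It contributes at most $1/n$.

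For a query $j$, let $D_j(s)$ be the probability that it is made at $s$ when the earlier episodes are chosen uniformly as above, with the weights omitted. A choice from an empty set aborts, so $\sum_sD_j(s)\le1$.

Adding an episode $e$ to batch $j$ changes the kernel only at states that $e$ visits. At such a state, the weight changes by at most $1/(Y_j(s)+1)$, and the uniform distribution changes by at most $2/(Y_j(s)+1)$ in norm. Hence $Z_j$ changes by at most
$$\sum_{s\text{ visited by }e}\frac{3D_j(s)}{Y_j(s)+1}.$$
A Poisson variable $Y$ of mean $x$ satisfies $\mathbb E(Y+1)^{-2}\le\min\{1,2/x^2\}$, and so $x\,\mathbb E(Y+1)^{-2}\le4/(1+x)$. By (3) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(Z_j\mid\text{earlier batches})\le36H\sum_s\frac{D_j(s)^2}{1+nq(s)}.\tag{7}$$

It remains to show that $D_j$ cannot concentrate on a rare state. Put $L=\ln^2N$. Call the batches *regular* if, whenever $Y_i(s)\ge1$,
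$$(1+nq(s))/L\le Y_i(s)\le L(1+nq(s)).$$
Write $x=nq(s)$. The bound $\Pr(Y_i(s)\ge y)\le(ex/y)^y$ shows that the upper inequality fails with probability at most $x(e/L)^L$. Failure of the lower one requires $x>L-1$ and $Y_i(s)<x/2$, so it has probability at most $xe^{-(L-1)/8}$. Since $\sum_snq(s)\le nH$, the batches are regular with probability at least $1-1/N$ for large $N$, whatever the number of states.

For regular batches, let $\delta_i$ be the largest probability with which the unweighted procedure picks a particular member of batch $i$. For roots, $\delta_i=1/n$. For queries,
$$D_j(s)\le\delta_{i_j}Y_{i_j}(s)\le\delta_{i_j}L(1+nq(s)).$$
A member $e$ of batch $j$ is picked with probability at most $\sum_sD_j(s)/Y_j(s)$, where the sum is over the states that $e$ visits. Therefore $\delta_j\le HL^2\delta_{i_j}$. By induction, $D_j(s)\le(HL^2)^k(1+nq(s))/n$.

The sum in (7) is thus at most $(HL^2)^k/n$ for regular batches, and it is always at most 1. It follows that $\operatorname{Var}F\le n^{-1}(\ln N)^{O(1)}$. Integrating the standard deviation against $\nu^\ell$, and summing over shapes and plans, gives
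$$\mathbb E\sum_P\|\hat Q_P-\mathbb E\hat Q_P\|\le W^kn^{-1/2}(\ln N)^{O(1)}.\tag{8}$$
Our choice of $n$ makes $W^k\le N^{1/8+o(1)}$, so the right side is at most $N^{-3/8+o(1)}$. Markov's inequality completes the proof. $\square$

### 3.3 Self-Tuned Exploration

With the functions $G_P$ that Lemma 3.4 assigns to $(\sigma,t,\varphi)$, define the forecast
$$\hat J(\sigma,t,\varphi)=\sum_P\int G_P\,d\hat Q_P.\tag{9}$$

**Theorem 3.7.** *For all $A,H,\mathcal R,m$ and $\alpha,\varepsilon\in(0,1)$ there is $C$ such that the following holds for large $T$ and every task $M$. The forecast (9) uses at most $CT/\ln T$ random episodes. With probability at least $1-T^{-1/3}$,*
$$\big|\hat J(\sigma,t,\varphi)-J_M(\sigma^{[n_0]},t,\varphi)\big|\le\varepsilon$$
*simultaneously for all $\sigma\in\Sigma(m,\alpha,T)$, all $t\le T$, all 1-Lipschitz $\varphi:[0,1]\to[0,1]$ and all $0\le n_0\le T/\sqrt{\ln T}$.*

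*Proof.* Apply Lemmas 3.4 and 3.6 with accuracy $\varepsilon/2$, and use $0\le G_P\le1$. The event in Lemma 3.6 does not depend on $\sigma,t,\varphi$ or $n_0$. $\square$

An *objective* $U_M(\sigma)$ is a specified convex combination of the quantities $J_M(\sigma,t,\varphi)$ over $t$ and $\varphi$. Examples are the value of the final policy and the average return during learning. Algorithm 1 optimizes an objective using exactly $T$ episodes in total.

**Algorithm 1** Self-Tuned Exploration, STE$(m,\alpha,\varepsilon,T)$

1. Play $n_0=\lfloor CT/\ln T\rfloor$ random episodes.
2. Compute the measures $\hat Q_P$ of Lemma 3.6.
3. Using (9), choose $\hat\sigma\in\Sigma(m,\alpha,T)$ whose forecast objective is within $\varepsilon$ of the supremum.
4. Starting from empty memory, follow the rules of $\hat\sigma$ in episodes $n_0+1,\dots,T$.

**Corollary 3.8.** *There is a strategy $\sigma^\star$, given only $A,H,\mathcal R$, the budget $T$ and the objective, such that for every $m$ and every $\alpha\in(0,1)$,*
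$$\liminf_{T\to\infty}\ \inf_M\Big(U_M(\sigma^\star)-\sup_{\sigma\in\Sigma(m,\alpha,T)}U_M(\sigma)\Big)\ge0.$$

*Proof.* Given the pilot, STE performs as $\hat\sigma^{[n_0]}$, and $n_0\le T/\sqrt{\ln T}$ for large $T$. Apply Theorem 3.7 to $\hat\sigma^{[n_0]}$ and to each competitor $\sigma=\sigma^{[0]}$. This shows that the expected objective of STE is at least $\sup_\sigma U_M(\sigma)-3\varepsilon-T^{-1/3}$.

Let $\sigma^\star$ run STE$(j,1/j,1/j,T)$ with the largest $j\le T$ for which $T$ is large enough for this guarantee. If there is no such $j$, it plays randomly. Then $j\to\infty$ as $T\to\infty$. A rule may ignore stored samples, so $\Sigma(m,\alpha,T)\subset\Sigma(j,1/j,T)$ once $j\ge\max\{m,1/\alpha\}$. $\square$

The supremum is inside the infimum. The competitor may therefore choose its thresholds, bonuses and schedule with full knowledge of $M$, and it still gains nothing asymptotically.

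When every state is rare, the saving becomes polynomial, and the episodic versions of R-MAX, V-MAX, ICR and ICV are covered without a warm-up.

**Theorem 3.9.** *Fix $\Lambda$, and consider tasks with $Tq(s)\le\Lambda$ for all $s$. For every $m$ and $\varepsilon$ there is $c>0$ such that the conclusion of Theorem 3.7 holds for $\alpha=0$ and $n_0=0$, using $O(T^{1-c})$ random episodes.*

*Proof.* Here $\lambda(s)\le\bar\lambda:=2|A|^H\Lambda$ and $\beta=0$. Every candidate that visits $s$ by time 1 is relevant to $s$. The time density in (4) can be replaced by $\lambda(s)$, so Lemma 3.2 holds with $C_0=\max\{1,\bar\lambda\}$. The proof of Lemma 3.4 is unchanged.

In Lemma 3.5, we need (5) only on $[0,\bar\lambda]$. Take $w_y=\mathbb 1\{y\le y_0\}$ for a large constant $y_0$, so that $g$ is a Taylor polynomial of $e^{-x}$. Part (b) then holds with $W=4(y_0+2)^2\eta^{-y_0-1}$.

Finally, take $n=\lceil N^{1-c}\rceil$ in Lemma 3.6, where $c\,(k(y_0+1)+\frac12)\le\frac18$. The right side of (8) is again at most $N^{-3/8+o(1)}$. $\square$

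## 4 Lower Bounds

We first show that the pilot length in Theorem 3.7 has the optimal order. We then show that the theorem fails if locality or the warm-up is dropped. Throughout this section, the pilot may choose its actions adaptively.

### 4.1 Choosing Between Two Thresholds

For $H=1$ and two actions, let $\sigma_m$ be R-MAX with threshold $m$ and warm-up fraction $\alpha\le1/2$. After the warm-up, it picks uniformly among the actions with fewer than $m$ samples. If there are none, it is greedy and breaks ties uniformly. The proof below adapts the moment-matching method used for estimating the unseen [Valiant and Valiant, 2011; Wu and Yang, 2019].

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for large $T$. Suppose a procedure plays at most $cT/\ln T$ episodes and then names $\sigma_1$ or $\sigma_2$. In some MDP, with probability at least $1/3$, the named strategy has $J_M(\cdot,T)$ at least $\varepsilon_0$ below that of the other.*

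*Proof.* Draw the state from a distribution $q$. In every state, action 1 pays a fair coin in $\{0,1\}$ and action 2 pays 0.

Let $\gamma_m(x)$ be the probability that a state with $q(s)=x/T$ has $m$ samples of both actions before episode $T$. Until this happens, the choices of $\sigma_m$ are symmetric and independent of the rewards, so its expected reward is $1/4$. Afterwards it is $1/4+(1-2^{-m})/4$. Therefore
$$J_M(\sigma_1,T)-J_M(\sigma_2,T)=\sum_sq(s)f(Tq(s)),\qquad f=\tfrac18\gamma_1-\tfrac3{16}\gamma_2.\tag{10}$$
We have $|f|\le1$, and coupling the visits shows that $f$ is 1-Lipschitz.

The number of visits tends to $\mathrm{Poisson}(x)$. Two visits complete threshold 1 with probability at least $1/2$, while threshold 2 needs four visits. Thus $\gamma_1(1)\ge0.13$ and $\gamma_2(1)\le0.02$ for large $T$. An action with too few samples is chosen with probability at least $1/2$ at each visit, so $\gamma_2(20)\ge0.99$. Hence $f(1)\ge0.01$ and $f(20)\le-0.01$.

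Put $L=\lceil2\ln T\rceil$ and $I=[1,1+10^4L^2]$. Markov's polynomial inequality states that $\max_I|g'|\le2L^2\max_I|g|/|I|$ for polynomials $g$ of degree at most $L$. If such a polynomial were within $0.005$ of $f$ on $I$, we would obtain the contradiction
$$0.01\le g(1)-g(20)\le19\cdot4\cdot10^{-4}.$$
By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $I$ annihilates these polynomials and integrates $f$ to at least $0.005$. Doubling its positive and negative parts gives probability measures $\mu_\pm$. They have the same first $L$ moments, and $\int f\,d\mu_+-\int f\,d\mu_-\ge0.01$.

Let $z\in[-1,1]$ be the mean of these two integrals. Choose a probability measure $\mu_0$ on $\{1,20\}$ with $\int f\,d\mu_0=-z/100$, and replace $\mu_\pm$ by $(\mu_\pm+100\mu_0)/101$. The moments still agree, and now $\pm\int f\,d\mu_\pm\ge4\cdot10^{-5}$.

For each sign, build a random MDP with $T$ states. Draw independent weights $x_s$ with law $\mu_\pm(dx)/x$ on $I$, putting the remaining mass at 0. Let $q$ be proportional to these weights, or arbitrary if they all vanish. We have $\mathbb Ex_s=1$, $\mathbb E[x_sf(x_s)]=\int f\,d\mu_\pm$ and $x_s=O(\ln^2T)$. By Chebyshev's inequality, with probability $1-o(1)$ both $\sum_sx_s$ and $\sum_sx_sf(x_s)$ are within $T^{2/3}$ of their means. Then (10) equals $\int f\,d\mu_\pm+o(1)$. So the sign determines the better strategy, with a margin of at least $\varepsilon_0=10^{-5}$.

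Give the procedure a sequence of $\mathrm{Poisson}(\eta\sum_sx_s)$ states drawn from $q$, where $\eta=2c/\ln T$. The reward laws are known, so with probability $1-o(1)$ this sequence suffices to simulate its pilot. The counts of the states are independent mixtures of $\mathrm{Poisson}(\eta x_s)$, and given the counts the order is uniform.

The two laws of $x_s$ have equal moments up to order $L$. Expanding the Poisson probabilities in powers of $\eta x_s$ bounds the distance between the two laws of one count by
$$2\sum_{d>L}\frac{(2\eta\max I)^d}{d!}.$$
For small $c$ we have $2\eta\max I\le L/e^2$, so this is $O(e^{-L})=O(T^{-2})$. The distance between the two laws of the whole sequence is therefore $O(1/T)$. For a uniformly random sign, the procedure names a strategy that is worse by $\varepsilon_0$ with probability at least $1/2-o(1)$. Some fixed MDP thus satisfies the claim. $\square$

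### 4.2 The Roles of Locality and the Warm-up

**Proposition 4.2.** *For every $K\ge4$ there are $K$ non-local strategies and a family of MDPs, with $H=2$ and $|A|=K$, with the following properties. In each MDP, one strategy has $J_M(\cdot,T)=1/2-o(1)$ and the others have $1/4$. Any procedure using at most $KT/16$ episodes names the best strategy with probability at most $1/2+o(1)$ in some MDP of the family.*

*Proof.* The first action selects a branch $j$. The next state is $(j,x)$, with $x$ uniform in $\mathbb F_2^{\lfloor T/2\rfloor}$. In one hidden branch, the second action pays 1 exactly when its parity equals $\langle v,x\rangle$, for a hidden vector $v$. In the other branches it pays a fair coin. Strategy $j$ always enters branch $j$ and estimates $v$ by Gaussian elimination. This gives the stated returns.

Choose the hidden branch and $v$ uniformly. With probability $1-o(1)$, the first $\lfloor T/4\rfloor$ vectors seen in the hidden branch are linearly independent, and their labels are then independent fair coins. Until that branch is entered more than $T/4$ times, the pilot can thus be coupled with one in which every branch pays a coin. In the latter, at most $K/4$ branches are entered that often, and the answer is independent of the hidden branch. The success probability is at most $1/4+1/K+o(1)$. $\square$

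**Proposition 4.3.** *For $H=2$, some $\sigma\in\Sigma(1,0,T)$ has a value $J_M(\sigma,T)$ that cannot be estimated from $o(T)$ episodes to within $0.09$, with probability $2/3$, in every MDP.*

*Proof.* From the start state, action 2 leads to a state $z$. Action 1 leads to $z$ with probability $\zeta\in\{0,1/T\}$, and elsewhere otherwise. Only action 1 at $z$ pays 1.

The strategy always takes action 1 in the first $\lfloor T/2\rfloor$ episodes. Afterwards it starts with action 2, and then takes action 1 exactly when the current state has a stored sample of that action. Its final expected return is $\frac12(1-(1-\zeta)^{\lfloor T/2\rfloor})$. This is 0 in one MDP and exceeds $0.19$ in the other for large $T$. Pilots of $o(T)$ episodes in the two MDPs can be coupled to agree with probability $1-o(1)$. $\square$

## 5 Conclusion and Discussion

We have shown that tuning local exploration strategies for a run of $T$ episodes takes $\Theta(T/\log T)$ episodes in the worst case. The right degree of cautiousness, and the right way to increase it, can be chosen without a signal from the environment and before a good policy has been learned. The resulting strategy asymptotically matches the best hand-tuned local strategy on every task.

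The result concerns what is statistically possible. Its constants grow extremely fast with $H$, $|A|$, $m$ and $1/\alpha$, so Algorithm 1 is not practical as stated. It also concerns performance under an episodic budget, and does not remove the signal from the infinite-horizon mistake bound of Zhang *et al.* [2015].

Several questions remain. Proposition 4.3 shows that forecasting needs the warm-up in general, but it leaves open whether Corollary 3.8 does. Extending the theory to continuing tasks, and to strategies that never discard samples, would bring it closer to practice. For function approximation, Proposition 4.2 shows that some substitute for locality will be needed.

## References

[Agarwal *et al.*, 2017] Alekh Agarwal, Haipeng Luo, Behnam Neyshabur, and Robert E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

[Brafman and Tennenholtz, 2002] Ronen I. Brafman and Moshe Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

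[Eimer *et al.*, 2023] Theresa Eimer, Marius Lindauer, and Roberta Raileanu. Hyperparameters in reinforcement learning and how to tune them. In *ICML*, 2023.

[Good and Toulmin, 1956] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[Kong and Valiant, 2018] Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[Kong *et al.*, 2020] Weihao Kong, Gregory Valiant, and Emma Brunskill. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

[Last and Penrose, 2017] Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[Li *et al.*, 2011] Lihong Li, Wei Chu, John Langford, and Xuanhui Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *WSDM*, 2011.

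[Mandel *et al.*, 2016] Travis Mandel, Yun-En Liu, Emma Brunskill, and Zoran Popović. Offline evaluation of online reinforcement learning algorithms. In *AAAI*, 2016.

[Mania *et al.*, 2018] Horia Mania, Aurelia Guy, and Benjamin Recht. Simple random search provides a competitive approach to reinforcement learning. arXiv:1803.07055, 2018.

[Nguyen and Onak, 2008] Huy N. Nguyen and Krzysztof Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.

[Orlitsky *et al.*, 2016] Alon Orlitsky, Ananda Theertha Suresh, and Yihong Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288, 2016.

[Rao and Whiteson, 2012] Karun Rao and Shimon Whiteson. V-MAX: tempered optimism for better PAC reinforcement learning. In *AAMAS*, 2012.

[Robbins, 1951] Herbert Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

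[Strehl *et al.*, 2009] Alexander L. Strehl, Lihong Li, and Michael L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

[Valiant and Valiant, 2011] Gregory Valiant and Paul Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[Valiant and Valiant, 2016] Gregory Valiant and Paul Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

[Wang *et al.*, 2022] Han Wang et al. No more pesky hyperparameters: offline hyperparameter tuning for RL. arXiv:2205.08716, 2022.

[Wu and Yang, 2019] Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.

[Zhang *et al.*, 2015] Liangpeng Zhang, Ke Tang, and Xin Yao. Increasingly cautious optimism for practical PAC-MDP exploration. In *IJCAI*, 2015.

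[Zhang *et al.*, 2016] Liangpeng Zhang, Ke Tang, and Xin Yao. Success probability of exploration: a concrete analysis of learning efficiency. arXiv:1612.00882, 2016.
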